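# The Largest Certifiable Radius of a Randomly Smoothed Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Yuan, Chang and Jaakkola showed that a decision tree smoothed by random bit flips can be certified exactly against $\ell_0$ attacks if it is read-once, meaning that no feature labels two nodes. We determine the largest radius that this or any other certificate can give for both classes. Suppose that the tree has $s$ leaves and the noise keeps each bit with probability $\alpha$. With 0/1 leaves the answer is $s^{H(\alpha)+o(1)}$, where $H$ is the binary entropy. The classifier-agnostic certificate, in contrast, is limited to $O(\log s)$. At any margin $s^{-o(1)}$, reusing features does not improve the exponent. We also find the exact exponent for shallow read-once trees whose leaves hold probabilities. It equals $H(\alpha)$ up to the point $\alpha=0.8899\ldots$ at which $H(\alpha)=1/2$, and is strictly larger beyond it.

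## 1 Introduction

Randomized smoothing averages the predictions of a classifier over noisy copies of the input. Its usual certificate is *agnostic*: it uses only the probability of the predicted class, and must hold for every classifier with that probability. Lee et al. [10] derived the tight agnostic certificate for $\ell_0$ attacks on discrete data.

They also showed that knowledge of the classifier helps. For a smoothed read-once decision tree, a dynamic program finds the exact worst case, and on molecular data this was considerably better than the agnostic bound. An exact certificate cannot be tightened, so any further gain must come from a better tree. This raises three questions. How robust can a smoothed tree be? How much of that robustness does the agnostic certificate miss? What is lost by requiring the tree to be read-once?

We answer these questions with matching constructions and impossibility results. Table 1 gives the largest radius that can be certified for both classes.

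**Table 1:** Optimal radii for trees with at most $s$ leaves and fixed $\alpha\in(1/2,1)$.

| Certificate | Tree | Leaves | Condition | Largest radius |
|---|---|---|---|---|
| agnostic | any | $[0,1]$ | none | $O(\log s)$ |
| exact | read-once | $\{0,1\}$ | none | $s^{H(\alpha)+o(1)}$ |
| exact | any | $[0,1]$ | margin $s^{-o(1)}$ | $s^{H(\alpha)+o(1)}$ |
| exact | read-once | $[0,1]$ | depth $\le\log^2 s$ | $s^{\theta(\alpha)+o(1)}$ |
| exact | any | $[0,1]$ | depth $\le\log^2 s$ | $s^{1-o(1)}$ |

The first two rows show that the best exactly certified tree is exponentially better than the best agnostically certified tree of the same size. The third shows that the read-once restriction costs nothing in the exponent unless the certified probability is extremely close to $1/2$.

An exact certificate can exploit such small margins, and the fourth row, our main technical result, accounts for them. The exponent $\theta(\alpha)$ is an explicit one-dimensional maximum, given in Eq. (2). It coincides with $H(\alpha)$ if and only if $H(\alpha)\ge1/2$.

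## 2 Related Work

Smoothing certificates were first developed for continuous inputs [9, 5]. The discrete certificate of [10] was followed by certificates for ablation [11], sparsity-aware noise [3] and hierarchical noise [14]. Known limitations of smoothing, such as those in [16], concern agnostic certificates. Our upper bounds concern the true robustness of the smoothed model, so they apply to every certification method.

The closest earlier result is the dynamic program in §3.6 of [10]. Horváth et al. [8] compute the smoothed prediction of a stump ensemble exactly and then apply an agnostic certificate. Unsmoothed ensembles are verified and trained in [1, 15]. These works certify a given model, and we know of no earlier determination of the radius that smoothed trees can attain. Voting over models with disjoint features can reach a radius linear in the number of models [7]. Our constructions simulate such a vote inside one tree, with the noise selecting the voter.

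Several of our tools are classical. Steering a walk by choosing the bias of each step is the setting of Santha and Vazirani [13]. Finding a small set of variables that fixes an outcome is the theme of collective coin flipping [2]. We count likely paths by the method of types, and $\theta$ balances the error and correct-decoding exponents of source coding [6]. Our change of measure along one path is the size-biasing technique for branching processes [12].

## 3 Limits of Certification

We set up the problem in §3.1, give a construction in §3.2, and prove it optimal in §3.3–3.4. Probabilistic leaves are treated in §3.5–3.6. All proofs are in Appendix A.

### 3.1 A Framework for Comparing Certificates

Fix $\alpha\in(1/2,1)$ and write
$$\beta=1-\alpha,\qquad \lambda=\alpha/\beta,\qquad \ell=\log\lambda,\qquad h=H(\alpha).$$
Logarithms are to base 2 unless written $\ln$. Constants in $O(\cdot)$ may depend on $\alpha$ and on other fixed parameters, and $s$ is assumed large. The randomization $\phi$ flips each bit of the input independently with probability $\beta$.

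**Trees.** Each internal node $v$ tests a binary feature, whose value in $x$ we denote by $x_v$. Without loss of generality no feature is tested twice on one path. Each leaf holds the probability of outputting class 1. Let $g(x)$ be the probability that the tree $T$ outputs 1 on $\phi(x)$.

An edge *agrees* with $x$ if it is the branch selected by $x$ at its upper node. The path followed by $\phi(x)$ is a random walk that takes the agreeing edge with probability $\alpha$. It reaches a node $v$ of depth $t$ with probability
$$\pi_x(v)=\alpha^t\lambda^{-j},$$
where $j$ is the number of disagreeing edges above $v$.

**Radius.** An input $x$ is *$r$-robust for class 1 with margin $\gamma\ge0$* if $g(\bar x)>1/2+\gamma$ whenever $\|\bar x-x\|_0\le r$. For class 0 the condition is $g(\bar x)<1/2-\gamma$. A constant classifier is robust everywhere, so we require both classes to occur:
$$R_\gamma(T)=\max\{r:\text{ each class has an $r$-robust input with margin }\gamma\}.$$
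We set $R_\gamma(T)=0$ if there is no such $r$, and write $R(T)=R_0(T)$. At any radius above $R(T)$, and on any data distribution, the certified accuracy is at most the frequency of the more common class.

The agnostic certificate of [10] grants radius $r$ at $x$ if *every* classifier with the same prediction probability at $x$ is $r$-robust there. For trees it is severely limited.

**Proposition 1.** *For every tree with at most $s$ leaves, there is a class for which the unsmoothed tree has radius less than $\log s$ at every input, and for which the agnostic certificate of the smoothed tree is $O(\log s)$ at every input.*

### 3.2 A Warm-up Example: Reading the Last Turns

Take a complete read-once tree of depth $u+1$, and label each leaf by the last turn leading to it. The first $u$ levels only select one of $2^u$ final nodes. Whatever the input, exactly $\binom uj$ of these nodes are reached with probability $\alpha^{u-j}\beta^j$. The adversary can permute these probabilities but cannot concentrate them. To overturn the prediction at the all-ones or all-zeros input, it must change final nodes of total probability at least $1/2$.

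Consider depth 10 and $\alpha=0.8$, the values selected in the molecular experiment of [10]. The 17 most likely final nodes have total probability
$$0.8^9+9\cdot0.8^8\cdot0.2+7\cdot0.8^7\cdot0.2^2=0.4949\ldots,$$
and an eighteenth brings the total above $1/2$. The exact radius at both inputs is therefore 17. The unsmoothed tree has radius 0. So does the agnostic certificate, since a classifier that copies one bit has the same prediction probability.

Using the majority of the last few turns gives high confidence, also on noisy data. Let $\mathcal D_\kappa$ be the distribution in which the label is uniform and each feature independently equals the label with probability $\kappa$.

**Theorem 2.** *Fix $\kappa\in(1/2,1]$ and $\varepsilon\in(0,1/2)$. There is a read-once tree with 0/1 leaves, at most $s$ leaves and depth at most $\log s$ with the following property. With probability $1-o(1)$ over an example from $\mathcal D_\kappa$, the smoothed tree gives the true label probability at least $1-\varepsilon$ throughout the ball of radius*
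$$s^{h}\,2^{-O(\sqrt{\log s})}$$
*around that example.*

### 3.3 A General Lemma for Bounding the Radius

Let $g_v$ be the smoothed prediction of the subtree rooted at $v$, and let $\omega(v)=\max g_v-\min g_v$. Thus $\omega(v)\le1$, and $\omega$ vanishes at leaves.

Let $F$ be a set of internal nodes closed under taking ancestors. Its boundary $\partial F$ consists of the highest nodes outside $F$. Fixing the features of $F$ as in $x$ leaves the *uncertainty*
$$U(x,F)=\sum_{v\in\partial F}\pi_x(v)\,\omega(v).$$

**Lemma 3.** *For every tree and every such $F$:*

1. *If $U(x,F)\le2\gamma$ for some $x$, then $R_\gamma(T)\le|F|$.*
2. *If $|g(x)-1/2|>U(x,F)$ for some $x$, then $R(T)\le|F|$.*
3. *If $g(y^+)-g(y^-)>U(y^+,F)+U(y^-,F)$ for some $y^+,y^-$, then $R(T)\le|F|$.*

### 3.4 The Entropy Exponent

For a uniformly random input the walk ends after about $\log s$ steps. Given the input, each step has entropy only $h$. About $s^h$ nodes therefore carry nearly all of the probability.

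**Theorem 4.** *Let $T$ have at most $s$ leaves and arbitrary depth.*

*(a) For $1/s\le\gamma<1/2$, with arbitrary leaf values and arbitrary reuse of features,*
$$R_\gamma(T)\le s^h\,2^{O(\sqrt{\log s\,\log(1/\gamma)})}.$$

*(b) If $T$ is read-once with 0/1 leaves, then*
$$R(T)\le s^h\,2^{O(\sqrt{\log s\,\log\log s})}.$$

**Discussion.** By Theorems 2 and 4, the optimal size of a read-once tree with 0/1 leaves and radius $r$ is $r^{1/h+o(1)}$. The exponent is about $1.39$ at $\alpha=0.8$ and $2.13$ at $\alpha=0.9$. With the agnostic certificate the same radius needs $2^{\Omega(r)}$ leaves.

### 3.5 Probabilistic Leaves and a Phase Transition

A leaf of value $1/2$ abstains. If most of the probability abstains, the prediction is decided by unlikely paths, and controlling the typical paths no longer suffices.

Write $\mathrm{KL}(b)=b\log\frac b\beta+(1-b)\log\frac{1-b}\alpha$. Then
$$H(b)+\mathrm{KL}(b)=\log(1/\alpha)+b\ell. \tag{1}$$
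For $b\in[\beta,1/2]$, let $\bar b$ be the smallest $a\in[0,\beta]$ with $\mathrm{KL}(a)\le\mathrm{KL}(b)$. Define
$$\theta=\theta(\alpha)=\max_{\beta\le b\le1/2}\ \frac{H(b)}{1+(b-\bar b)\ell}. \tag{2}$$
The choice $b=\beta$ gives $\theta\ge h$, and $\theta<1$ for every $\alpha$.

**Theorem 5.** *For every $\varepsilon>0$ there are $\eta,C>0$ such that the following hold for all large $s$.*

*(a) Every read-once tree with at most $s$ leaves, leaf values in $[0,1]$ and depth at most $s^\eta$ satisfies $R(T)\le s^{\theta+\varepsilon}$.*

*(b) Some read-once tree with at most $s$ leaves, leaf values in $\{0,\frac12,1\}$ and depth at most $C\log s$ satisfies $R_\gamma(T)\ge s^{\theta-\varepsilon}$ for $\gamma=s^{-C}$.*

The construction replaces each final node of the warm-up example by a large committee. A committee may be cheap to push into abstention, but it is expensive to win over. The adversary must then divide its budget between silencing many committees and winning a few likely ones. Eq. (2) balances these two costs, and part (a) shows that no other design has a better exponent.

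**Proposition 6.** *We have $\theta(\alpha)=H(\alpha)$ if $H(\alpha)\ge1/2$, and $\theta(\alpha)>H(\alpha)$ otherwise.*

**Discussion.** At $\alpha=0.8$, probabilistic leaves do not change the exponent $0.72$. At $\alpha=0.95$, the choice $b=0.24$ gives $\theta>0.39$, while $h<0.29$.

The depth condition can be exchanged for a very weak margin condition. Cutting a tree at depth $D$ changes $g$ by at most $s\alpha^D$. Part (a) therefore bounds $R_\gamma(T)$ at every depth, provided that $\gamma\ge s\alpha^{\lfloor s^\eta\rfloor}$.

### 3.6 Removing the Assumptions

Both structural assumptions in Theorem 5(a) are necessary.

**Proposition 7.** *(a) For even $s$, some read-once tree with $s$ leaves and leaf values in $[0,1]$ has $R(T)=s/2-1$.*

*(b) For every $\varepsilon>0$, some tree that reuses features and has at most $s$ leaves, leaf values in $\{0,\frac12,1\}$ and depth $O(\log s)$ has $R(T)\ge s^{1-\varepsilon}$.*

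## 4 Conclusion

Exact certification raises the attainable radius of a smoothed decision tree from logarithmic to polynomial in its size, and the noise level determines the exponent. Our results concern a single tree and a fixed noise level. They do not show that greedy training finds the optimal trees. We also leave open the exponent for trees that have 0/1 leaves, reuse features and are subject to no margin requirement.

## A Proofs

Let $V(u,j)=\sum_{i\le j}\binom ui$ and $Z_u\sim\mathrm{Bin}(u,\beta)$. We use the following standard estimates [6, Chapter 2], for $0\le a\le\beta\le b$ and $0\le c\le1/2$:
$$V(u,\lfloor cu\rfloor)\le2^{uH(c)},\qquad \Pr[Z_u=j]\ge\frac{2^{-u\mathrm{KL}(j/u)}}{u+1},$$
$$\Pr[Z_u\ge bu]\le2^{-u\mathrm{KL}(b)},\qquad \Pr[Z_u\le au]\le2^{-u\mathrm{KL}(a)}.$$
We also need
$$\Pr[Z_u\le\lceil au\rceil]\ge2^{-u\mathrm{KL}(a)}/(u+1). \tag{3}$$
If $\lceil au\rceil\le\beta u$, this follows from the second estimate. Otherwise $\lceil au\rceil$ is at least a median of $Z_u$.

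### A.1 The proof of Proposition 1

Some leaf has depth at most $\log s$. By symmetry, assume its value is at most $1/2$, and consider class 1. Any input can be routed to this leaf by at most $\log s$ changes, which proves the first claim.

The same leaf gives $1-g(x)\ge\frac12\beta^{\log s}$ for every $x$. Let $\bar x$ differ from $x$ in $r$ coordinates, and let $E$ be the event that the noisy input agrees with $\bar x$ on at least half of them. Under $\phi(\bar x)$ its probability is at least $1/2$. Under $\phi(x)$ it is at most $(4\alpha\beta)^{r/2}$.

If $(4\alpha\beta)^{r/2}\le1-g(x)$, some classifier outputs 0 on $E$ and has prediction probability $g(x)$ at $x$. That classifier is not $r$-robust. Hence the agnostic certificate requires $(4\alpha\beta)^{r/2}>\frac12\beta^{\log s}$, that is, $r=O(\log s)$. ∎

### A.2 The proof of Theorem 2

After noise, each feature of a random example independently equals the label with probability $\kappa\alpha+(1-\kappa)\beta>1/2$. Choose an odd constant $w$ such that the majority of $w$ such bits is wrong with probability at most $\varepsilon/4$. Put $u=\lfloor\log s\rfloor-w$. Take the complete read-once tree of depth $u+w$, and label each leaf by the majority of its last $w$ turns.

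Condition on the label and on the features in the first $u$ levels. For a node $v$ of depth $u$, let $e_v\in[0,1]$ be the probability, over the noise, that its subtree outputs the wrong label. As functions of the example, the $e_v$ are independent and have means at most $\varepsilon/4$.

For any input $\bar x$, the node reached at depth $u$ has $-\log\pi_{\bar x}(v)$ distributed as $u\log(1/\alpha)+\ell Z_u$, with mean $hu$. By Chebyshev's inequality there is a constant $C$ such that nodes with
$$\pi_{\bar x}(v)>\tau:=2^{-hu+C\sqrt u}$$
have total probability at most $\varepsilon/4$. Call the other nodes *light*.

For a fixed setting $\bar x$ of the first $u$ levels, $\sum_{v\text{ light}}\pi_{\bar x}(v)^2\le\tau$. Hoeffding's inequality gives
$$\Pr\Big[\sum_{v\text{ light}}\pi_{\bar x}(v)e_v>\varepsilon/2\Big]\le e^{-\varepsilon^2/(8\tau)}.$$
Put $r=\lfloor\varepsilon^2/(16\tau\ln s)\rfloor$. At most $s^r$ settings are within distance $r$ of the example. With probability at least $1-e^{-\varepsilon^2/(16\tau)}$, the sum is at most $\varepsilon/2$ for all of them.

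An attack also alters at most $r$ of the subtrees below depth $u$. The light ones among them have total probability at most $r\tau\le\varepsilon/4$. The error after any attack is thus at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. Finally, $r=s^h2^{-O(\sqrt{\log s})}$. ∎

### A.3 The proof of Lemma 3

Let $Q$ be the set of inputs that agree with $x$ on the features of $F$. For $y\in Q$,
$$g(y)=\sum_{v\in\partial F}\pi_x(v)g_v(y).$$
So $g$ varies by at most $U(x,F)$ on $Q$. Every input is within distance $|F|$ of $Q$.

In part 1, $Q$ cannot contain both a value above $1/2+\gamma$ and a value below $1/2-\gamma$. In part 2, all of $Q$ receives the same class. In both cases one class has no $|F|$-robust input with the stated margin. In part 3, one of $y^+,y^-$ satisfies the hypothesis of part 2. ∎

### A.4 The proof of Theorem 4

**(a)** Put $t=\lceil\log(s/\gamma)\rceil$ and $j=\beta t+\sqrt{t\ln(1/\gamma)/2}$. For an input $x$, let $F$ consist of the internal nodes of depth less than $t$ that have at most $j$ disagreeing edges above them. This set is closed under ancestors.

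Each pattern of $t$ steps with at most $j$ disagreements has probability at least $\alpha^t\lambda^{-j}$. So there are at most $\alpha^{-t}\lambda^j$ such patterns, and
$$|F|\le t\,2^{ht}\lambda^{\sqrt{t\ln(1/\gamma)/2}}\le s^h2^{O(\sqrt{\log s\log(1/\gamma)})}.$$

Say that the walk *escapes* if it visits an internal node outside $F$. This requires one of two events.

- The walk makes more than $j$ disagreements in its first $t$ steps. For every $x$, Hoeffding's inequality bounds this probability by $\gamma$.
- The walk reaches an internal node of depth $t$. For uniform $x$ the noisy input is uniform, so this has probability at most $s2^{-t}\le\gamma$.

Hence some $x$ has escape probability at most $2\gamma$. Then $U(x,F)\le2\gamma$, and Lemma 3(1) applies.

**(b)** Take $x$, $F$ and $t$ from part (a), with $\gamma=(\alpha-\beta)/(100\lambda\log s)$. Then $t\le2\log s$. By Lemma 3(2), we may assume $g(x)\in[1/4,3/4]$.

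Let $v_0,v_1,\ldots$ be the walk, stopped at a leaf. With probability at least $1/2$, the node $v_t$ is a leaf and has value 0 or 1. Therefore
$$\mathbb E\,|g_{v_t}(x)-g_{v_0}(x)|\ge1/8.$$
For an internal node $v$ with children $v0,v1$, put $\Delta(v)=|g_{v0}(x)-g_{v1}(x)|$. A step from $v$ changes the value by at most $\Delta(v)$. So for some depth $i<t$,
$$\sum_{v\text{ internal, of depth }i}\pi_x(v)\Delta(v)\ge\frac1{8t}.$$

Obtain $y^+$ from $x$ by setting every feature at depth $i$ to point to the child of larger value. Obtain $y^-$ by pointing to the child of smaller value. Since the tree is read-once,
$$g(y^+)-g(y^-)\ge\frac{\alpha-\beta}{8t}>4\lambda\gamma.$$
Each path meets depth $i$ at most once, so $\pi_{y^\pm}\le\lambda\pi_x$ and $U(y^\pm,F)\le2\lambda\gamma$. Lemma 3(3) finishes the proof. ∎

### A.5 The proof of Theorem 5(a)

We prove the bound $s^{\theta+2\varepsilon}$, which suffices because $\varepsilon$ is arbitrary. Put
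$$n=\log s,\qquad N=s^{\theta+\varepsilon},\qquad \zeta=\frac{\varepsilon^2}{4\ell^2},\qquad \eta=\frac{\min\{\zeta,\varepsilon\}}4.$$

For an integer $u\ge0$, let $m_u=s2^{-u}$. Call the scale $u$ *small* if $2m_u\le N$, and *large* otherwise. Let $j_u^+$ be the largest $j\le u$ with $V(u,j)\le N$. For a small scale, let $j_u^-$ be the largest $j\le u$ with $2m_uV(u,j)\le N$. Set
$$P_u^+=\Pr[Z_u>j_u^+],\qquad P_u^-=\Pr[Z_u\le j_u^-].$$
The definition of $\theta$ enters only through the next lemma.

**Lemma 8.** *Let $0\le u\le n$. If $u$ is a small scale, then $P_u^+\le s^{-\zeta}P_u^-$. If $u$ is a large scale, then $P_u^+\alpha^{-u}m_u/N\le s^{-\zeta}$.*

*Proof.* If $2^u\le N$, then $P_u^+=0$. Otherwise, since $\theta\ge h$ and $u\le n$, there are $\beta<b<b'<1/2$ with
$$uH(b)=(\theta+\varepsilon/2)n,\qquad uH(b')=(\theta+\varepsilon)n.$$
The slope of $H$ on $[\beta,1/2]$ is at most $\ell$, so $u(b'-b)\ge\varepsilon n/(2\ell)$. By convexity and Pinsker's inequality,
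$$u\big(\mathrm{KL}(b')-\mathrm{KL}(b)\big)\ge u\,\mathrm{KL}(\beta+b'-b)\ge2u(b'-b)^2\ge2\zeta n.$$
Since $j_u^+\ge\lfloor b'u\rfloor$, it follows that
$$P_u^+\le s^{-2\zeta}\,2^{-u\mathrm{KL}(b)}. \tag{4}$$
Put $a=\bar b$. By Eq. (2), $u(1+(b-a)\ell)\ge uH(b)/\theta\ge n$. Equivalently,
$$m_u\le\lambda^{(b-a)u}. \tag{5}$$

*Case $\mathrm{KL}(a)=\mathrm{KL}(b)$.* Eq. (1) gives $(b-a)\ell=H(b)-H(a)$. Hence
$$2m_uV(u,\lceil au\rceil)\le2(u+1)m_u2^{uH(a)}\le2(u+1)2^{uH(b)}\le N.$$
So the scale is small and $j_u^-\ge\lceil au\rceil$. Eqs. (3) and (4) give the claim.

*Case $a=0$ and $\mathrm{KL}(b)>\mathrm{KL}(0)=\log(1/\alpha)$.* If the scale is small, then $P_u^-\ge\alpha^u\ge2^{-u\mathrm{KL}(b)}$, and Eq. (4) applies. If it is large, Eqs. (4), (5) and (1) give
$$P_u^+\alpha^{-u}m_u\le s^{-2\zeta}\,2^{uH(b)}\le s^{-\zeta}N.$$
This proves the lemma. ∎

Now let $T$ be read-once, with depth $D\le s^\eta$. Let $m(v)$ be the number of leaves in the subtree of $v$. Define the scale of $v$ as $u(v)=\lceil\log(s/m(v))\rceil$, so that
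$$m_{u(v)}\le m(v)<2m_{u(v)}.$$
Internal nodes have $u(v)\le n$. Call a node small or large according to its scale. A small node has $m(v)\le N$, and a large node has $m(v)>N/2$. Leaves are small, and so are all descendants of a small node.

**Step 1: fixing one path.** For a small node, put $I(v)=\omega(v)$. For a large node, let $I(v)$ be $\alpha-\beta$ times the distance between the intervals $[\min g_{v0},\max g_{v0}]$ and $[\min g_{v1},\max g_{v1}]$. Every large node satisfies
$$\omega(v)\le\alpha\,\omega(v0)+\alpha\,\omega(v1)+I(v). \tag{6}$$
Indeed, if the intervals share a point, subtract it from both children and bound both branch probabilities by $\alpha$. If they are disjoint, with the second lying above the first, then
$$\max g_v=\alpha\max g_{v1}+\beta\max g_{v0},\qquad \min g_v=\alpha\min g_{v0}+\beta\min g_{v1},$$
and Eq. (6) holds with equality.

Let $B=\max_w\alpha^{\mathrm{depth}(w)}I(w)$, attained at $w^*$. The subtree of a large node $v$ contains at most $2m(v)/N$ large nodes at each depth. Iterating Eq. (6) down to the first small nodes produces at most $6Dm(v)/N$ terms. Thus
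$$\alpha^{\mathrm{depth}(v)}\omega(v)\le12D\,\frac{m_{u(v)}}N\,B\qquad\text{for every large }v. \tag{7}$$
If $B=0$, then $g$ is constant and there is nothing to prove. Assume $B>0$.

The *core* consists of $w^*$ and its ancestors, together with all internal nodes below $w^*$ if $w^*$ is small. It has at most $D+N$ nodes. The remaining internal nodes are *side nodes*. They form a forest with at most $D+1$ roots.

Choose a random input $x$ as follows. The features of the proper ancestors of $w^*$ point towards $w^*$. The other core features are 0. The features of the side nodes are independent and uniform.

**Step 2: counting side nodes.** Partition the side nodes into *cells* according to their depth $t$ and scale $u$. There are at most $\Gamma=D(n+1)$ cells. The nodes of a cell have disjoint subtrees, so a cell of scale $u$ has at most $2^u$ nodes.

The *window* of a side node $v$ consists of the last $u(v)$ edges on the path to $v$ from its root in the side forest. If that path is shorter, the window is the whole path. Let $J(v)$ be the number of edges in the window that disagree with $x$.

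Put $M=4s^\eta$. Call $x$ *good* if, for every cell of scale $u$ and every $j$,
$$\#\{v\text{ in the cell}:J(v)=j\}\le M\binom uj. \tag{8}$$

For a side node $v$, let $\Pr_v$ be the law of $x$ reweighted by $\pi_x(v)/\mathbb E\pi_x(v)$. Under this law the features remain independent. Each edge leaving a side node on the path to $v$ disagrees with probability $\beta$, and all other side features are uniform. We claim that
$$\Pr[x\text{ is not good}]\le\frac1{2s},\qquad \Pr\nolimits_v[x\text{ is not good}]\le\frac1{2s}. \tag{9}$$

Fix a cell of depth $t$ and scale $u$, and fix $j\le u$. Group its nodes by the top node of their window. Within a group, the pattern of disagreements determines the node. Each group therefore contributes at most $\binom uj$ to Eq. (8).

At most $D+1$ groups have short windows. The top nodes of the other groups all have depth $t-u$. *Because the tree is read-once*, their contributions are independent. After division by $\binom uj$, these contributions lie in $[0,1]$, and their means sum to at most $2^u\cdot2^{-u}=1$. Their sum $Y$ thus satisfies $\mathbb Ee^Y\le e^{e-1}$, and
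$$\Pr[Y>s^\eta]\le e^{2-s^\eta}.$$

Reweighting along one path affects at most one of these groups, and the same bound holds for the rest. We have $(D+1)+1+s^\eta\le M$. A union bound over at most $\Gamma(n+1)$ choices of the cell and $j$ proves Eq. (9).

**Step 3: comparing uncertainty with control.** Call a side node *listed* if $J(v)\le j^+_{u(v)}$. Let $U_L$ and $U_S$ be the sums of $\pi_x(v)\omega(v)$ over the unlisted large and the unlisted small side nodes, respectively.

For large nodes we use $\pi_x(v)\le\alpha^{\mathrm{depth}(v)}\lambda^{-J(v)}$. If $x$ is good, Eqs. (7) and (8) bound the contribution of a cell of large scale $u$ by
$$12D\,\frac{m_u}N\,BM\sum_{j>j_u^+}\binom uj\lambda^{-j}=12DMB\,\frac{m_u}N\,\alpha^{-u}P_u^+.$$
By Lemma 8, every good $x$ satisfies
$$U_L\le12DM\Gamma\,s^{-\zeta}B. \tag{10}$$

For a cell $\mathcal C$ of small scale $u$, define
$$A_{\mathcal C}=\{v\in\mathcal C:J(v)\le j_u^-\},\qquad X_{\mathcal C}=\sum_{v\in A_{\mathcal C}}\pi_x(v)\omega(v).$$
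Let $X=\max_{\mathcal C}X_{\mathcal C}$, with $X=0$ if there is no such cell. Put
$$S=\sum_{v\text{ small side node}}\mathbb E[\pi_x(v)]\,\omega(v)\,P^-_{u(v)}.$$

Under $\Pr_v$, the variable $J(v)$ is stochastically dominated by $Z_{u(v)}$. Lemma 8 therefore gives $\mathbb EU_S\le s^{-\zeta}S$. Moreover $P_u^-\ge\alpha^u\ge1/s$, so Eq. (9) gives
$$\Pr\nolimits_v\big[J(v)\le j^-_{u(v)}\text{ and }x\text{ is good}\big]\ge P^-_{u(v)}/2.$$
Summing over $v$ yields $\mathbb E[\Gamma X\,\mathbb I\{x\text{ good}\}]\ge S/2$. Hence
$$\mathbb E\big[(2\Gamma s^{-\zeta}X-U_S)\,\mathbb I\{x\text{ good}\}\big]\ge0.$$
Good inputs have positive probability, so some good $x$ satisfies
$$U_S\le2\Gamma s^{-\zeta}X. \tag{11}$$

Fix this $x$. Since $3\eta<\zeta$ and $B>0$, Eqs. (10) and (11) imply, for large $s$,
$$2\lambda(U_L+U_S)<\max\{B,X\}. \tag{12}$$

**Step 4: the attack.** Let $A=A_{\mathcal C}$ for a cell attaining $X$, or $A=\emptyset$ if there is none. Let $F$ consist of the core, the listed nodes, the internal nodes in the subtrees rooted in $A$, and all their ancestors.

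By Eq. (8), each cell has at most $MN$ listed nodes, and the subtrees rooted in $A$ have at most $MN$ leaves in total. Therefore
$$|F|\le D+N+D(\Gamma+1)MN\le s^{\theta+2\varepsilon}.$$

There are inputs $y^\pm$ with $g(y^+)-g(y^-)\ge\max\{B,X\}$, obtained from $x$ as follows.

- If $X\ge B$, set the features in each subtree rooted in $A$ to maximize, respectively minimize, its value. These subtrees have disjoint features, so the difference is $X$.
- If $B>X$ and $w^*$ is small, do the same in the subtree of $w^*$. The difference is $B$.
- If $B>X$ and $w^*$ is large, give the feature of $w^*$ its two values. The difference is at least $\alpha^{\mathrm{depth}(w^*)}I(w^*)=B$.

Every internal node in $\partial F$ is an unlisted side node. In each of the three cases, at most one feature above such a node has changed. Hence $U(y^\pm,F)\le\lambda(U_L+U_S)$. Eq. (12) and Lemma 3(3) give $R(T)\le|F|$. ∎

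### A.6 The proof of Theorem 5(b)

**Committees.** Form the prefix tree of the $m=\binom tk$ binary strings of length $t$ with exactly $k$ ones. Complete each missing branch by a leaf of value $1/2$. At the end of each string place a *voter*, a node whose 0-branch and 1-branch are leaves of values 0 and 1. The resulting committee has at most $(t+2)m$ leaves. In a tree whose leaves all belong to committees,
$$g(x)-\frac12=\frac{\alpha-\beta}2\sum_{v\text{ voter}}\pi_x(v)\,(2x_v-1). \tag{13}$$

**Parameters.** Let $b$ attain the maximum in Eq. (2). If $\bar b=0$, put $a=0$. Otherwise take $a\in(0,\bar b)$ close to $\bar b$, so that $\mathrm{KL}(a)>\mathrm{KL}(b)$. Choose a small $\delta>0$, with $\delta\ell<\mathrm{KL}(a)-\mathrm{KL}(b)$ if $a>0$.

For a large integer $u$, put $k=\lceil\delta u\rceil$, and let $t$ be minimal with
$$m=\binom tk\ge4\lambda^{k+(b-a)u}.$$
Since $\binom tk\ge(t/k)^k$, we have $t=O(u)$. By minimality, $\log m=(b-a+\delta)\ell u+O(\log u)$.

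Attach a committee to each of the $2^u$ endpoints of a complete tree of depth $u$, and give every node its own feature. Put $j=\lfloor bu\rfloor$ and $r=\lfloor\binom uj/2\rfloor$.

**Robustness.** Let $x^1$ set the voters to 1 and all other features to 0. Consider any $\bar x$ within distance $r$ of $x^1$. Write
$$q=\alpha^{t-k}\beta^k,\qquad P=r\alpha^u\lambda^{-j}=2^{-u\mathrm{KL}(b)-O(\log u)}.$$

Exactly $\binom uj\ge2r$ committees are entered with probability $\alpha^u\lambda^{-j}$. At least $r$ of them are unaltered, and in these each voter has conditional probability $q$. So the voters equal to 1 have total probability at least $Pmq$.

In any committee, each voter has conditional probability at most $\alpha^t=\lambda^kq$. We split the voters equal to 0 according to the number of disagreements above their committee.

- Committees with fewer than $au$ disagreements do not exist if $a=0$. If $a>0$, they contribute at most $2^{-u\mathrm{KL}(a)}m\lambda^kq$. By the choice of $\delta$, this is at most $Pmq/4$ for large $u$.
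- The other committees contain at most $r$ altered voters. These contribute at most $r\alpha^u\lambda^{-au}\lambda^kq\le P\lambda^{k+(b-a)u}q\le Pmq/4$.

By Eq. (13),
$$g(\bar x)-1/2\ge(\alpha-\beta)Pmq/4\ge2^{-O(u)}.$$
The all-zeros input is robust for class 0 by the same argument.

The depth is $O(u)$, and $\log r=uH(b)-O(\log u)$. The logarithm of the number of leaves is $u(1+(b-a+\delta)\ell)+O(\log u)$. Take $u$ maximal subject to having at most $s$ leaves. If $\delta$ and $\bar b-a$ are small enough, then $r\ge s^{\theta-\varepsilon}$. ∎

### A.7 The proof of Proposition 6

Put $x=b-\beta$ and $y=\beta-\bar b$. As $x\downarrow0$, the quadratic expansion of $\mathrm{KL}$ at $\beta$ gives $y=x+o(x)$. The ratio in Eq. (2) is then
$$\frac{h+x\ell+o(x)}{1+2x\ell+o(x)}=h+(1-2h)x\ell+o(x).$$
So $\theta>h$ when $h<1/2$.

Now suppose $h\ge1/2$, which implies $\beta>0.1$ and $\ln\lambda<2.4$. Put $\sigma=\alpha\beta$ and $E=\mathrm{KL}(b)\ln2$, and let $\xi$ be Bernoulli with mean $\beta$. Recall that $\mathrm{KL}(\cdot)\ln2$ is the Legendre transform of the log moment generating function of $\xi$.

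Bernstein's bound [4, Chapter 2] states that
$$\ln\mathbb Ee^{z(\xi-\beta)}\le\frac{\sigma z^2}{2(1-z/3)}\qquad(0\le z<3).$$
Optimizing over $z$ gives $x\le\sqrt{2\sigma E}+E/3$.

For the other tail, let $\Lambda(z)=\ln\mathbb Ee^{z(\beta-\xi)}$ with $z\ge0$. Then $\Lambda''(z)=\sigma e^{-z}/(\alpha+\beta e^{-z})^2\ge\sigma e^{-z}$, so
$$\Lambda(z)\ge\sigma(e^{-z}-1+z)\ge\frac{\sigma z^2}{2+z}.$$
Put $y_0=\sqrt{2\sigma E}-E/2$, and note that $y_0\le\sigma<\beta$. The inequality of arithmetic and geometric means gives
$$\frac{\sigma z^2}{2+z}+E\,\frac{2+z}2\ge z\sqrt{2\sigma E}.$$
Hence $zy_0-\Lambda(z)\le E$ for all $z\ge0$. If $y_0>0$, this says that $\mathrm{KL}(\beta-y_0)\le\mathrm{KL}(b)$. So $y\ge y_0$ in all cases.

Combining the two bounds, $x-y\le5E/6$, and therefore $(x-y)\ell\le2\,\mathrm{KL}(b)$. By Eq. (1),
$$H(b)=h+x\ell-\mathrm{KL}(b)\le h+\tfrac12(x+y)\ell\le h\big(1+(b-\bar b)\ell\big).$$
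Thus $\theta=h$. ∎

### A.8 The proof of Proposition 7

**(a)** Put $d=s-1$ and $\tau=(\alpha\beta)^{d/2}$. Test $d$ features along a chain. Output 1 if all of them equal 1, and otherwise stop at a leaf of value $c=(1/2-\tau)/(1-\tau)$. Then
$$g(x)-\tfrac12=(1-c)\big(\alpha^{\|x\|_0}\beta^{\,d-\|x\|_0}-\tau\big).$$
The smoothed prediction is the majority of the $d$ bits. Since $d$ is odd, $R(T)=(d-1)/2$.

**(b)** Take a single committee from §A.6. For $0\le i<t$, let all its internal nodes of depth $i$ test the same feature. Give each voter its own feature.

The paths to two voters differ in at most $2k$ turns. So at every input their probabilities differ by a factor of at most $\lambda^{2k}$. By Eq. (13), an input with unanimous voters is robust at radius $\lfloor m/(4\lambda^{2k})\rfloor$.

Take $t=Ck$ for a large constant integer $C$. Then $m\ge C^k$, so $\lambda^{2k}\le m^{2\ell/\log C}$. The tree has depth $O(\log m)$ and at most $(t+2)m$ leaves. Choose $C$ with $2\ell/\log C<\varepsilon/2$, and take $k$ maximal subject to $(t+2)m\le s$. This gives $R(T)\ge s^{1-\varepsilon}$. ∎
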